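# On How Often Hoffman's Bound Can Fail for Infinite Systems of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hoffman's error bound can fail for an infinite system of linear inequalities. This paper measures the set on which it fails. Take any consistent system in $R^n$ with unit coefficient vectors, and any sphere centered at a solution. Among the points of the sphere that are not solutions, the proportion whose distance to the solution set exceeds $\tau$ times the biggest violation is at most $\sqrt{2n/\pi}/\tau$. No regularity condition is needed. The best possible bound on this proportion is determined, also when the biggest violation is replaced by the largest distance to the solution set of $k$ of the inequalities. For the biggest violation, a similar estimate is proved for Gaussian perturbations of an arbitrary point; it also involves that point's distance from the solution set, measured in standard deviations.

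## 1. INTRODUCTION

Throughout, $n\geqslant2$, the Euclidean inner product and norm of $R^n$ are written $x\cdot y$ and $\|x\|$, and $t^+=\max\{t,0\}$. For a nonempty set $C\subset R^n\times R$, consider a consistent system

$$a\cdot x\leqslant b\qquad\text{for all}\quad(a,b)\in C,\tag{I}$$

scaled so that every $a$ is a unit vector. Let $S$ be its solution set, $d(x)$ the distance from $x$ to $S$, and $H(x)=\sup\{(a\cdot x-b)^+:(a,b)\in C\}$ the biggest violation. Clearly $H\leqslant d$. The converse estimate is due to Hoffman (1952):

THEOREM (Hoffman). *If $C$ is finite, then $d\leqslant\tau H$ on $R^n$ for some constant $\tau$.*

Hu and Wang (1989) reached the same conclusion for bounded infinite $C$ under either of two conditions of Slater type. They also gave two systems in $R^3$ for which no $\tau$ exists. Later work has supplied formulas for the best constant and criteria for its stability [Azé and Corvellec (2002), Camacho, Cánovas, and Parra (2022), Wei, Théra, and Yao (2023)]. For semidefinite and polynomial data there are Hölder estimates that need no Slater condition [Sturm (2000), Li et al. (2018)]. These results concern the worst point $x$, and their constants depend on the system.

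The offending points exhibited by Hu and Wang all lie in one plane. This suggests asking how large the set $\{x:d(x)>\tau H(x)\}$ can be. We prove that if the distribution of a random vector $X$ is invariant under rotations about a solution, then for $\tau\geqslant1$

$$\Pr\{d(X)>\tau H(X)\}\leqslant\frac{\sqrt{2n/\pi}}{\tau}\,\Pr\{X\notin S\},$$

and that

$$E\,H(X)^2\leqslant E\,d(X)^2\leqslant n\,E\,H(X)^2 .$$

Theorem 1 gives the best possible form of the first estimate and extends it to subsystems of $k$ inequalities. A single system, modeled on those of Hu and Wang, shows that it is sharp for all $k$ and $\tau$. Theorem 2 treats Gaussian vectors whose center need not be a solution. These results appear to be new for finite systems as well.

The closest earlier result is geometric. Among subsets of a sphere that lie in no open hemisphere, an antipodal pair has the smallest neighborhoods [Bezdek and Schneider (2010); see Akopyan and Karasev (2012, Lemma 6.5)]. This gives the case of Theorem 1 in which $k=1$, every $b$ is zero, and $S=\{0\}$. As in those papers, we compare measures along arcs of great circles. To handle arbitrary $k$ and arbitrary right-hand sides, we choose the arcs by means of a dissection that Rogers (1958) used for sphere packings.

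Probabilistic estimates of condition numbers, such as those of Dunagan, Spielman, and Teng (2011), randomize the system. Here the system is fixed and only the point is random.

## 2. NOTATION AND PRELIMINARIES

We assume only that $S\neq\emptyset$ and that $\|a\|=1$ for all $(a,b)\in C$. Neither $C$ nor $S$ need be bounded.

Let $H_k(x)$ be the supremum of the distances from $x$ to the solution sets of the subsystems of (I) with at most $k$ inequalities. Then $H=H_1\leqslant H_2\leqslant\cdots\leqslant d$, and all these functions have Lipschitz constant at most 1.

Let $E[Y;A]$ denote the expectation of $Y$ times the indicator of the event $A$.

Let $g$ be a standard Gaussian vector in $R^n$, so that $\Theta=g/\|g\|$ is uniform on the unit sphere. Let $\Pi_k$ be the projection on the first $k$ coordinates. For $1\leqslant k<n$ and $0<s\leqslant1$, put

$$\beta_{n,k}(s)=\Pr\{\|\Pi_k\Theta\|<s\}.$$

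This number increases with $n$. The variable $\|\Pi_k\Theta\|^2$ has the beta distribution with parameters $k/2$ and $(n-k)/2$. Equivalently, the angle $\phi=\arccos\|\Pi_k\Theta\|$ has density proportional to

$$\cos^{k-1}\phi\,\sin^{n-k-1}\phi,\qquad0<\phi<\pi/2.\tag{1}$$

We have $\beta_{3,1}(s)=s$ and the standard estimates

$$\beta_{n,1}(s)\leqslant s\sqrt{2n/\pi},\qquad\beta_{n,k}(s)\leqslant(ens^2/k)^{k/2}$$

[for the second, see Dasgupta and Gupta (2003, Lemma 2.2)].

Call a finite consistent system *simple* if, at each solution, the coefficient vectors of the active inequalities are linearly independent.

LEMMA 1. *There is a sequence of simple systems with unit coefficient vectors, each satisfied strictly by every point of $S$, whose functions $d^j$ and $H_k^j$ satisfy $H_k^j\leqslant H_k$, $d^j\leqslant d$, and $d^j\to d$ pointwise. In particular, if $H_k(x)<s\,d(x)$, then $H_k^j(x)<s\,d^j(x)$ for all large $j$.*

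*Proof.* Let $(a_i,b_i)$, $i=1,2,\dots,$ be dense in $C$, with repetitions allowed. The $j$th system is

$$a_i\cdot x\leqslant b_i+\eta_i,\qquad i=1,\dots,j,$$

where $\eta\in(0,1/j)^j$ is chosen so that no linearly dependent family of the $a_i$ can be active at a common point. This excludes only finitely many hyperplanes in $R^j$. The two inequalities in the lemma are clear.

Fix $x$, and let $y^j$ be the nearest solution of the $j$th system. The $y^j$ are bounded, and each cluster point satisfies $a_i\cdot y\leqslant b_i$ for all $i$, so it lies in $S$. Hence $\liminf d^j(x)\geqslant d(x)$. ∎

Suppose for the moment that (I) is itself a simple system $a_i\cdot x\leqslant b_i$. Let $I$ be a nonempty index set that is the active set of some solution. We use the following notation:

- $F_I$ is the set of solutions whose active set is exactly $I$.
- $L_I$ is the span of $\{a_i:i\in I\}$, and $N_I$ is the set of nonzero nonnegative combinations of these vectors.
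- $p_I$ is the vector of $L_I$ with $a_i\cdot p_I=b_i$ for all $i\in I$.

The set $F_I$ is relatively open in $p_I+L_I^\perp$. By the optimality conditions, $y\in F_I$ is the solution nearest to $x\neq y$ if and only if $x-y\in N_I$. Thus the sets $F_I+N_I$ partition the complement of $S$. For $x=y+u$ with $y\in F_I$ and $u\in N_I$,

$$dx=dy\,du,\qquad d(x)=\|u\|,\qquad y\cdot u=p_I\cdot u.\tag{2}$$

Here and below, zero-dimensional measure is counting measure.

Let $h_k(u)$ be the maximum of $v\cdot u$ over the unit vectors $v$ that are nonnegative combinations of at most $k$ of the $a_i$, $i\in I$. For such a $v$, the corresponding inequalities imply $v\cdot z\leqslant v\cdot y$ for their solutions $z$. Therefore

$$H_k(y+u)\geqslant h_k(u).\tag{3}$$

The next lemma is the dissection of Rogers (1958), in the form we need.

LEMMA 2. *Let $\Delta$ be a simplex with $m$ linearly independent vertices. Then $\Delta$ is a finite union of simplices of the same dimension, with disjoint relative interiors, each having vertices $w_1,\dots,w_m$ such that*

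(a) *for each $k$, the points $w_1,\dots,w_k$ lie in a face of $\Delta$ with $k$ vertices, and*

(b) *$w_i\cdot w_j\geqslant\|w_j\|^2$ whenever $i\leqslant j$.*

*Proof.* The case $m=1$ is trivial. For $m>1$, let $w_m$ be the point of $\Delta$ nearest the origin, so that $z\cdot w_m\geqslant\|w_m\|^2$ for all $z\in\Delta$. The pyramids with apex $w_m$ over the facets not containing $w_m$ dissect $\Delta$. Dissect each of these facets by induction, and join the pieces to $w_m$. ∎

The following inequality is the main step. It says that a random vector in a cone is usually well correlated with a nonnegative combination of $k$ generators. No such bound holds for every vector of the cone [Adiprasito et al. (2020, Section 2)].

LEMMA 3. *Let $a_1,\dots,a_m$ be linearly independent, let $\Sigma$ be the set of unit vectors in the cone they generate, and define $h_k$ from them as above. Suppose that $p\cdot a_i>0$ for all $i$, and that $f:(0,\infty)\to[0,\infty)$ is nonincreasing. Then, for $1\leqslant k<m$ and $0<s\leqslant1$,*

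$$\int_{\{\theta\in\Sigma:\,h_k(\theta)<s\}}f(p\cdot\theta)\,d\theta\leqslant\beta_{m,k}(s)\int_\Sigma f(p\cdot\theta)\,d\theta,$$

*where $d\theta$ is $(m-1)$-dimensional spherical measure.*

*Proof.* Apply Lemma 2 to the simplex $\Delta$ with vertices $a_i/(p\cdot a_i)$. Note that $p\cdot z=1$ on $\Delta$. It suffices to prove the inequality with both integrals restricted to the cone $Q$ over one piece.

Let $V$ and $W$ be the cones generated by $w_1,\dots,w_k$ and by $w_{k+1},\dots,w_m$. Almost every $u\in Q$ has a unique representation $u=r_1v+r_2w$ with $r_1,r_2>0$ and unit vectors $v\in V$, $w\in W$. Polar coordinates in the spans of $V$ and $W$ give

$$du=c\,r_1^{k-1}r_2^{m-k-1}\,dr_1\,dr_2\,dv\,dw\tag{4}$$

with a constant $c>0$.

Fix $v$ and $w$, and let $\alpha$ be the angle between them. For $0\leqslant\phi\leqslant\alpha$, let $\theta(\phi)$ be the unit vector on the arc from $v$ to $w$ at angle $\phi$ from $v$. By (a), $v$ is a nonnegative combination of $k$ of the $a_i$, so

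$$h_k(\theta(\phi))\geqslant\cos\phi.\tag{5}$$

Let $\bar v$ and $\bar w$ be the multiples of $v$ and $w$ that lie in $\Delta$. Then $\bar v$ is a convex combination of $w_1,\dots,w_k$, and $\bar w=\sum_{j>k}\mu_jw_j$ is a convex combination of the other vertices. By (b) and the convexity of the squared norm,

$$\bar v\cdot\bar w\geqslant\sum_{j>k}\mu_j\|w_j\|^2\geqslant\|\bar w\|^2>0.$$

This has two consequences. First, $0<\alpha<\pi/2$. Second, the convex function $t\mapsto\|\bar v+t(\bar w-\bar v)\|^2$ has a nonpositive derivative at $t=1$, so the norm is nonincreasing along the segment from $\bar v$ to $\bar w$. A point $z$ of this segment satisfies $p\cdot(z/\|z\|)=1/\|z\|$. Hence $p\cdot\theta(\phi)$ is nondecreasing in $\phi$.

Now write $u=r\theta(\phi)$. Then

$$r_1=\frac{r\sin(\alpha-\phi)}{\sin\alpha},\qquad r_2=\frac{r\sin\phi}{\sin\alpha},\qquad dr_1\,dr_2=\frac{r\,dr\,d\phi}{\sin\alpha}.$$

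Comparing (4) with $du=r^{m-1}dr\,d\theta$, we obtain

$$f(p\cdot\theta)\,d\theta=c\,(\sin\alpha)^{1-m}\,\psi(\phi)\cos^{k-1}\phi\,\sin^{m-k-1}\phi\;d\phi\,dv\,dw,\tag{6}$$

where

$$\psi(\phi)=\begin{cases}f(p\cdot\theta(\phi))\,(\sin\alpha-\cos\alpha\tan\phi)^{k-1}&\text{if}\quad0<\phi<\alpha,\\0&\text{if}\quad\alpha\leqslant\phi<\pi/2.\end{cases}$$

The function $\psi$ is nonnegative and nonincreasing. Let $\nu$ be the probability measure given by (1) with $m$ in place of $n$. The average of a nonincreasing function over a final interval is at most its overall average, so

$$\int_{\{\cos\phi<s\}}\psi\,d\nu\leqslant\beta_{m,k}(s)\int\psi\,d\nu.$$

In view of (5) and (6), the lemma follows on multiplying by $c(\sin\alpha)^{1-m}$ and integrating over $v$ and $w$. ∎

The last lemma rests on an identity familiar from the method of Stein (1986).

LEMMA 4. *If $\gamma$ is a normal density with variance 1, and $\omega\geqslant0$ is a bounded Lipschitz function on $R$, then*

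$$\sup_t\,\omega(t)\gamma(t)\leqslant\int\left(\frac{\omega}{\sqrt{2\pi}}+|\omega'|\right)\gamma.$$

*Proof.* We may take the mean to be zero. Let $\Phi$ be the distribution function. By Fubini's theorem,

$$\omega(t)=\int\omega\gamma+\int_{-\infty}^t\omega'(z)\Phi(z)\,dz-\int_t^\infty\omega'(z)\Phi(-z)\,dz.$$

Multiply by $\gamma(t)\leqslant1/\sqrt{2\pi}$. For $z<t$ we have $\gamma(t)\Phi(z)\leqslant\gamma(z)$, because $\gamma(t)\leqslant\gamma(z)$ if $z\geqslant0$, and $\Phi(z)\leqslant e^{-z^2/2}$ if $z<0$. By symmetry, $\gamma(t)\Phi(-z)\leqslant\gamma(z)$ for $z>t$. ∎

## 3. THE MAIN RESULTS

THEOREM 1. *Suppose that the distribution of $X$ is invariant under rotations about a point $x^0\in S$. Then, for $1\leqslant k<n$ and $0<s\leqslant1$,*

$$\Pr\{H_k(X)<s\,d(X)\}\leqslant\beta_{n,k}(s)\Pr\{X\notin S\}.\tag{7}$$

*Moreover, for every $q>0$,*

$$E\big[d(X)^q;\,H_k(X)<s\,d(X)\big]\leqslant\beta_{n,k}(s)\,E\,d(X)^q.\tag{8}$$

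*Proof.* Take $x^0=0$. We first show that, for every continuous $\rho\geqslant0$ with compact support in $(0,\infty)$,

$$\int_{\{H_k<sd\}}d(x)^q\rho(\|x\|)\,dx\leqslant\beta_{n,k}(s)\int d(x)^q\rho(\|x\|)\,dx.\tag{9}$$

By Lemma 1 and Fatou's lemma, we may assume that the system is simple and that every $b_i$ is positive. By (2), it is enough to fix $I$ and $y\in F_I$ and to compare the two integrals over $y+N_I$.

Put $m=|I|$ and $p=p_I$. If $m\leqslant k$, then $h_k(u)=\|u\|$ on $N_I$, and by (3) the integral on the left vanishes.

Let $m>k$. We have $p\cdot a_i=b_i>0$ for $i\in I$. Write $u=r\theta$ with $\|\theta\|=1$, and put $t=p\cdot\theta>0$. By (2), $\|y+u\|^2=\|y\|^2+2rt+r^2$. Integration over $r$ therefore gives the direction $\theta$ the weight

$$f(t)=\int_0^\infty r^{m-1+q}\,\rho\Big(\sqrt{\|y\|^2+2rt+r^2}\Big)\,dr.$$

The substitution $\xi=2rt+r^2$ turns this into

$$f(t)=\int_0^\infty\frac{\big(\sqrt{t^2+\xi}-t\big)^{m-1+q}}{2\sqrt{t^2+\xi}}\;\rho\Big(\sqrt{\|y\|^2+\xi}\Big)\,d\xi.$$

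For each $\xi>0$ the fraction decreases in $t>0$. Thus $f$ is nonincreasing, whether or not $\rho$ is monotone. Lemma 3, together with (3) and $\beta_{m,k}\leqslant\beta_{n,k}$, now gives (9).

Let $A(R)$ and $B(R)$ be the left and right sides of (8) for $X=R\Theta$. The function $B$ is continuous. Since $\{H_k<sd\}$ is open, $A$ is lower semicontinuous. If $A(R)>B(R)$ for some $R>0$, the same inequality would hold on an interval, and a function $\rho$ supported there would contradict (9).

Hence (8) holds for the uniform distribution on each sphere centered at the origin. Letting $q\to0$ gives (7) on each sphere. Every rotation-invariant distribution is a mixture of these distributions and a point mass at the origin, which contributes to neither side. ∎

COROLLARY. *Under the hypotheses of Theorem 1, $E\,H_k(X)^q\geqslant E\|\Pi_k\Theta\|^q\cdot E\,d(X)^q$ for every $q>0$. In particular,*

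$$E\,H_k(X)^2\leqslant E\,d(X)^2\leqslant\frac nk\,E\,H_k(X)^2.\tag{10}$$

*Proof.* It suffices to take $X$ uniform on a sphere, so that all expectations are finite. By (8),

$$\begin{aligned}E\,H_k(X)^q&=\int_0^1qs^{q-1}E\big[d(X)^q;\,H_k(X)\geqslant s\,d(X)\big]\,ds\\&\geqslant E\,d(X)^q\int_0^1qs^{q-1}\big(1-\beta_{n,k}(s)\big)\,ds.\end{aligned}$$

The last integral is $E\|\Pi_k\Theta\|^q$, which equals $k/n$ when $q=2$. ∎

If the center is not a solution, the numbers $p\cdot a_i$ can have both signs, and Lemma 3 does not apply. For $k=1$ a different argument is available.

THEOREM 2. *Let $X=x^0+\sigma g$, where $x^0\in R^n$ is arbitrary and $\sigma>0$, and put $\delta=d(x^0)/\sigma$. Then, for $0<s<1$,*

$$\Pr\{H(X)<s\,d(X)\}\leqslant\frac{s}{\sqrt{1-s^2}}\left(\sqrt{\frac{2(n+\delta^2)}{\pi}}+2+2ns\right).\tag{11}$$

*Proof.* After a translation and a change of scale, $x^0=0$ and $\sigma=1$. Put $\kappa=2s/\sqrt{1-s^2}$. If $x^*$ is the solution nearest the origin, then $E\,d(g)\leqslant E\|g-x^*\|\leqslant\sqrt{n+\delta^2}$. So it suffices to prove

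$$\Pr\{H(g)<s\,d(g)\}\leqslant\kappa\left(\frac{E\,d(g)}{\sqrt{2\pi}}+1+ns\right).\tag{12}$$

By Lemma 1 and Fatou's lemma, we may assume that the system is simple.

Fix $I$, numbered as $\{1,\dots,m\}$, and drop it from the notation. For $y\in F$ and $u\in L$ we have $\|y+u\|^2=\|y-p\|^2+\|p+u\|^2$. Hence the Gaussian measure on $F+N$ is the product of a measure on $F$ and the restriction to $N$ of $\mu$, the Gaussian measure on $L$ with mean $-p$ and identity covariance. Put

$$c_i(u)=\frac{a_i\cdot u}{\|u\|},\qquad Z=\{u\in N:c_i(u)<s\text{ for }i=1,\dots,m\}.$$

By (2) and (3), the estimate (12) follows on integrating over $y$ and summing over $I$, once we show that

$$\mu(Z)\leqslant\kappa\int_N\left(\frac{\|u\|}{\sqrt{2\pi}}+1+ms\right)d\mu.\tag{13}$$

If $m=1$, then $Z$ is empty. So let $m\geqslant2$.

Write $u=\sum\lambda_ia_i$. On $N$ define

$$M=\max\left\{\sum_i\lambda_i,\ \frac{\|u\|}{s}\right\},\qquad\omega_i=\frac{\lambda_i}{M},$$

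and put $\omega_i=0$ elsewhere. Then $\sum\omega_i\leqslant1$. Let $G(c)=1+c/s$ for $|c|\leqslant s$, and $G(c)=0$ otherwise. Thus $G\geqslant0$, and $G(c)\geqslant1+c/s$ for all $c\leqslant s$.

On $Z$ we have $0<\|u\|=\sum\lambda_ic_i<s\sum\lambda_i$. There, consequently, $\sum\omega_i=1$ and $\sum\omega_ic_i>0$, so that $\sum\omega_iG(c_i)\geqslant1$. It follows that

$$\mu(Z)\leqslant\sum_i\int\omega_i\,G(c_i)\,d\mu.\tag{14}$$

To estimate the $i$th term, write $u=u_0+ta_i$ with $u_0\perp a_i$. Under $\mu$, the variable $t$ is independent of $u_0$ and has a normal density $\gamma$ with variance 1. The coordinates $\lambda_j$, $j\neq i$, depend only on $u_0$. Apart from a null set of $u_0$, either one of them is negative, in which case $\omega_i$ vanishes on the line, or all are positive. In the latter case $M$ is bounded away from zero on the part of the line in $N$, and $\omega_i$ is a bounded Lipschitz function of $t$ that vanishes where $\lambda_i\leqslant0$.

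The function $c_i=t/\sqrt{t^2+\|u_0\|^2}$ is odd in $t$, and $|c_i|\leqslant s$ exactly when $|t|\leqslant\kappa\|u_0\|/2$. Hence $\int G(c_i)\,dt=\kappa\|u_0\|$. Let $\partial_i$ denote differentiation in the direction $a_i$. By Lemma 4 and the inequality $\|u_0\|\leqslant\|u\|$,

$$\int\omega_i\,G(c_i)\,\gamma\,dt\leqslant\kappa\int\|u\|\left(\frac{\omega_i}{\sqrt{2\pi}}+|\partial_i\omega_i|\right)\gamma\,dt.\tag{15}$$

Finally, $|\partial_iM|\leqslant1/s$ almost everywhere on $N$, and so

$$\sum_i|\partial_i\omega_i|\leqslant\frac mM+\frac{\sum\lambda_i}{sM^2}\leqslant\frac{m+1/s}{M}\leqslant\frac{ms+1}{\|u\|}.\tag{16}$$

Integrate (15) over $u_0$ and sum over $i$. With (14) and (16), this gives (13). ∎

REMARKS. If a system is not normalized but $\|a\|\geqslant\alpha>0$ throughout, then its biggest violation is at least $\alpha$ times that of the normalized system. In both examples of Hu and Wang, $n=3$ and $\|a\|\geqslant1$. On every sphere centered at a solution of either system, the estimate $d\leqslant\tau H$ therefore fails on a proportion of at most $1/\tau$ of the nonsolutions.

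If (I) does satisfy $d\leqslant\tau_0H$ everywhere, then the average ratio grows at most logarithmically with $\tau_0$. Indeed, for $X$ as in Theorem 1 with $\Pr\{X\notin S\}>0$, integration of (7) gives

$$E\left[\frac{d(X)}{H(X)}\,\middle|\,X\notin S\right]\leqslant1+\sqrt{2n/\pi}\,\ln\tau_0.$$

We close this section with two examples on sharpness. They are patterned on the systems of Hu and Wang (1989), which go back to Duffin and Karlovitz (1965).

EXAMPLE 1. Let $a(t)=(1,t,\dots,t^{n-1})$, and consider the normalized form of the system

$$\pm\left(x_1+\frac{x_2}{j}+\cdots+\frac{x_n}{j^{n-1}}\right)\leqslant2^{-j}\qquad\text{for all}\quad j=1,2,\dots.\tag{17}$$

A nonzero polynomial in $1/j$ cannot decay exponentially. Hence $S=\{0\}$ and $d(x)=\|x\|$. We claim that, for each $k<n$,

$$H_k(x)\leqslant\|\Pi_kx\|+o(\|x\|)\qquad\text{as}\quad x\to0.\tag{18}$$

Let $\|x\|=R$, and take a subsystem of at most $k$ inequalities. The projection of $x$ on a closed convex set containing the origin has norm at most $R$. We may therefore discard the inequalities that hold on the whole ball of radius $R$ without changing the distance from $x$ to the subsystem's solution set.

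The remaining inequalities have $2^{-j}<R\sqrt n$. So their coefficient vectors lie in a space $L=\operatorname{span}\{a(t_1),\dots,a(t_k)\}$, where the $t_i$ are distinct and tend to zero with $R$, uniformly over the subsystems. Every point of $L^\perp$ satisfies these inequalities. The distance is thus at most the length of the projection of $x$ on $L$.

The divided differences $a[t_1,\dots,t_i]$, $i=1,\dots,k$, form a basis of $L$. They tend uniformly to $a^{(i-1)}(0)/(i-1)!$, which is the $i$th coordinate vector $e_i$. The projection on $L$ therefore tends uniformly to $\Pi_k$, and (18) follows.

Take $X=R\Theta$. By (18) and (7),

$$\Pr\{H_k(X)<s\,d(X)\}\to\beta_{n,k}(s)\qquad\text{as}\quad R\to0.$$

Likewise $E\,H_k(X)^q/E\,d(X)^q\to E\|\Pi_k\Theta\|^q$. Thus none of the constants $\beta_{n,k}(s)$, $E\|\Pi_k\Theta\|^q$, and $n/k$ in Theorem 1 and its corollary can be improved. Also $H_{n-1}(Re_n)=o(R)$, so not even $H_{n-1}$ bounds $d$ up to a constant at every point.

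EXAMPLE 2. For the system (17), take $X=\sigma(g+\delta e_n)$ with $\delta\geqslant0$. By (18),

$$\liminf_{\sigma\to0}\Pr\{H(X)<s\,d(X)\}\geqslant\Pr\left\{|g_1|<\frac{sY}{\sqrt{1-s^2}}\right\},$$

where $Y$ is the length of the vector formed by the last $n-1$ coordinates of $g+\delta e_n$. For fixed $s<1$, the right side tends to 1 as $\delta\to\infty$. The hypothesis $x^0\in S$ in Theorem 1 therefore cannot be dropped.

For fixed $\delta$, the right side is asymptotic to $s\sqrt{2/\pi}\,EY$ as $s\to0$. The Gaussian Poincaré inequality gives $(EY)^2\geqslant EY^2-1=n-2+\delta^2$. Hence the best coefficient of $s$ in (11), as $s\to0$, lies between

$$\sqrt{\frac{2(n-2+\delta^2)}{\pi}}\qquad\text{and}\qquad\sqrt{\frac{2(n+\delta^2)}{\pi}}+2.$$

## 4. APPLICATIONS TO CONVEX FEASIBILITY PROBLEMS

Let $\{K_t:t\in T\}$ be any family of closed convex sets in $R^n$, and consider the problem

$$\text{(CF)}\qquad\text{find}\quad x\in K=\bigcap_{t\in T}K_t,$$

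where $K$ is neither empty nor all of $R^n$. Let $d(x)$ be the distance from $x$ to $K$, and let $D_k(x)$ be the supremum of the distances from $x$ to intersections of at most $k$ members of the family. The estimate $d\leqslant\tau D_1$, known as linear regularity, is a standard hypothesis in the analysis of projection methods [see, e.g., Bauschke and Borwein (1996)]. It already fails for two externally tangent discs.

Let $C$ consist of all normalized linear inequalities that hold on at least one $K_t$. By the separation theorem, $S=K$. The solution set of any $k$ of these inequalities contains an intersection of at most $k$ members of the family, so $H_k\leqslant D_k$. Theorems 1 and 2 therefore remain true with $D_k$ in place of $H_k$. In particular, if the distribution of $X$ is invariant under rotations about a point of $K$, then

(a) $\Pr\{d(X)>\tau D_k(X)\}\leqslant\beta_{n,k}(1/\tau)\Pr\{X\notin K\}$ for $\tau\geqslant1$ and $k<n$, and

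(b) $E\,d(X)^2\leqslant(n/k)\,E\,D_k(X)^2$ for $k<n$.

Statement (b) is an averaged theorem of Helly type: the best $k$ sets account for at least the fraction $k/n$ of the mean squared distance to the whole intersection.

Suppose, for instance, that $K_1$ is the cone of positive semidefinite matrices of order $r\geqslant2$, with the Frobenius norm, and that $K_2$ is an affine subspace meeting it. Without a Slater condition, a bound for $d$ by a power of $D_1$ that holds throughout a ball may require an exponent as small as $2^{1-r}$ [Sturm (2000)]. Here $n=r(r+1)/2$. By (a), for $0<\epsilon<1$ the linear estimate

$$d(x)\leqslant\frac1\epsilon\sqrt{\frac{r(r+1)}{\pi}}\;D_1(x)$$

nevertheless holds at all but a proportion $\epsilon$ of the infeasible points of every ball centered in $K$.

These conclusions concern points chosen at random. An iterate selected for its small violation may belong to the exceptional set, so a guaranteed linear error estimate for such iterates still needs a hypothesis such as those of Hu and Wang.
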